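# The Square Law of AUC Fairness: Sharp Limits of Inter-Group Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax AUC fairness maximizes the smallest of all intra-group and inter-group AUCs, because examples show that controlling one kind can leave the other unfair. We determine how far such examples can be pushed. Fix $v\in(0,1)$ and suppose that every inter-group AUC of a scorer is at least $v$. For small $\xi>0$, all but $\log(1/\xi)/\log(1/v)+O_v(1)$ groups then have intra-group AUC above $v^2-\xi$, however many groups there are. The threshold $v^2$ is optimal, and the count is optimal up to the additive constant. If every group has a concave ROC curve and $v>1/2$, the threshold rises to $v$, and the largest possible number of exceptions becomes $\exp(\Theta_v(\xi^{-1/2}))$. We also show that a common intra-group AUC $\kappa_1$ and a common inter-group AUC $\kappa_2\in(0,1)$ can coexist for every number of groups exactly when $|\kappa_1-\kappa_2|\le\kappa_2(1-\kappa_2)$.

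## Introduction

Scores that rank applicants, borrowers or defendants are commonly audited through the area under the ROC curve (AUC). The AUC compares a positive example with a negative one, so $k$ protected groups give a $k\times k$ table of AUCs. Its diagonal holds the *intra-group* AUCs, and its other entries are the *inter-group* AUCs.

Yang, Ko, Varshney and Ying (2023) propose to maximize the smallest entry of the whole table. They work with two groups and note that the framework extends to more. Two examples motivate their objective. In the first, the inter-group AUCs are equal but one group is poorly ranked internally. In the second, a hiring scenario, both intra-group AUCs are 80% and both inter-group AUCs are 60%.

These examples show that the two kinds of AUC can differ, but not by how much. The entries cannot be chosen freely, since all $k^2$ of them come from $2k$ distributions on one line. We therefore ask:

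> *What does a guarantee on the inter-group AUCs alone imply for the intra-group AUCs?*

Our contributions are as follows.

1. We prove a square law. If all inter-group AUCs are at least a fixed $v\in(0,1)$, the worst possible value of the $j$-th lowest intra-group AUC is $v^2-\Theta_v(v^j)$.
2. For concave ROC curves and fixed $v\in(1/2,1)$, we show that this value is $v-\Theta_v(1/\log^2 j)$. The examples attaining it are calibrated and have equal base rates.
3. For fixed $j$ and $v=1-\epsilon\to1$, we show that the $j$-th largest intra-group error is $(1+o(1))\epsilon^{1-1/j}$ in the worst case.
4. We identify the versions of the hiring example that exist for every number of groups. Their largest discrepancy is $1/4$, compared with $1/3$ for two groups.

### Related Work

**AUC-based fairness criteria.** Kallus and Zhou (2019) introduce the inter-group AUC and give Gaussian examples with equal intra-group but unequal inter-group AUCs. Beutel et al. (2019) and Narasimhan et al. (2020) study both kinds as training criteria. Vogel, Bellet and Clémençon (2021) constrain entire ROC curves. The closest work is Yang et al. (2023), whose examples we replace by matching upper and lower bounds.

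**Nontransitive random variables.** Constraints on comparison probabilities around a *cycle* of independent variables go back to Steinhaus and Trybuła (1959). Trybuła (1961) characterizes three variables. Longer cycles are studied by Usiskin (1964), Trybuła (1965), Bogdanov (2010) and Komisarski (2021). Demler and Demler (2023) apply the three-variable theory to AUCs.

The four AUCs of two groups form a cycle of length four. Our two-group formula thus belongs to this classical theory, and we claim no novelty for it. Our main results concern all $k^2$ comparisons at once, for which we know of no earlier sharp bounds.

## The Inter-Group Guarantee Problem

Fix a scoring function. Let $S_z^+$ and $S_z^-$ be the scores of a random positive and a random negative example from group $z\in\{1,\dots,k\}$, all drawn independently. Then

$$\mathrm{AUC}_{z,w}=\mathbb P[S_z^+>S_w^-].$$

We take score distributions to be atomless. This does not restrict the possible tables, whether ties count as $0$ or as $1/2$: open each atom into a short interval and spread the two classes within it according to the convention. In particular, examples may use atoms.

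For $k\ge2$ and $v\in(0,1)$, define

$$\psi_k(v)=\inf\Big\{\max_z\mathrm{AUC}_{z,z}\ :\ \mathrm{AUC}_{z,w}\ge v\text{ for all }z\ne w\Big\},$$

where the infimum is over all score distributions for $k$ groups.

This quantity also describes larger populations. If all inter-group AUCs are at least $v$, restricting to the $j$ worst groups shows that the $j$-th lowest intra-group AUC is at least $\psi_j(v)$. No better bound holds, because we can add groups whose positives lie above, and whose negatives lie below, all other scores. The same padding shows that the single worst group can have AUC $0$.

Call group $z$ *proper* if its ROC curve is concave. Equivalently, if $P_z$ and $Q_z$ are the laws of $S_z^+$ and $S_z^-$, the density $dP_z/d(P_z+Q_z)$ has a nondecreasing version. Let $\psi_k^{\rm prop}(v)$ be the same infimum with all groups required to be proper.

The proofs use a formulation that covers discrepancies of either sign.

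**Definition 1.** A *$(p,q)$-system of size $k$* consists of independent atomless variables $X_1,Y_1,\dots,X_k,Y_k$ such that $A_{zw}=\mathbb P[X_z>Y_w]$ satisfies

$$A_{zz}\ge p\quad\text{for all }z,\qquad A_{zw}\le q\quad\text{for all }z\neq w.$$

Let $p_k(q)$ be the supremum of the $p$ for which such a system exists.

Taking $X_z=S_z^-$ and $Y_z=S_z^+$ gives

$$\psi_k(v)=1-p_k(1-v).\tag{1}$$

## Sharp Bounds on Intra-Group AUC

**Theorem 1 (Square law).** For every $v\in(0,1)$ there is $C_v<\infty$ such that, for all $k\ge2$,

$$v^2-C_v\,v^k\ \le\ \psi_k(v)\ \le\ v^2-(1-v)^2v^{k+1}.$$

The proof is in Appendix A. We first establish the square law, with its equality case, for two groups that share an ROC curve. By compactness, all but boundedly many groups with AUC at most $v^2$ then have nearly the same staircase-shaped curve. Such groups must be nested on the score axis. A potential contracts by a factor of almost exactly $v$ from each group to the next, which gives the rate.

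**Theorem 2 (Concave ROC curves).** There is an absolute constant $C$, and for every $v\in(1/2,1)$ a constant $c_v>0$, such that, for all $k\ge2$,

$$v-\frac{C}{\log^2k}\ \le\ \psi_k^{\rm prop}(v)\ \le\ v-\frac{c_v}{\log^2k}.$$

The upper bound is witnessed by scores that are calibrated, with base rate $1/2$, in every group.

**Theorem 3 (Few groups).** For fixed $k\ge2$, as $\epsilon\to0$,

$$1-\psi_k(1-\epsilon)=(1+o(1))\,\epsilon^{1-1/k}.$$

For every $v\in(0,1)$, we have $\psi_2(v)=\frac12\big(1+v-\sqrt{(1-v)(1+3v)}\big)$.

Call $(\kappa_1,\kappa_2)$ *attainable with $k$ groups* if some scorer has all intra-group AUCs equal to $\kappa_1$ and all inter-group AUCs equal to $\kappa_2$.

**Corollary 1 (Discrepancy under parity).** Let $\kappa_1\in[0,1]$ and $\kappa_2\in(0,1)$. The pair is attainable for every $k$ if and only if

$$|\kappa_1-\kappa_2|\le\kappa_2(1-\kappa_2).$$

It is attainable with two groups if and only if

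$$(\kappa_1-\kappa_2)^2\le\min(\kappa_1,\kappa_2)\big(1-\max(\kappa_1,\kappa_2)\big).$$

Theorem 2 is proved in Appendix B. Theorem 3 and Corollary 1 are proved in Appendix C.

**Remark 1.** Theorem 1 measures what the intra-group terms add to the minimax objective. Suppose a model class has minimax value $v\in(0,1)$. Any maximizer of the smallest inter-group AUC alone has all inter-group AUCs at least $v$. It therefore leaves at most $\log(1/\xi)/\log(1/v)+O_v(1)$ groups at or below $v^2-\xi$.

No higher threshold holds for general classes. By Example 1 below, a class can consist of two scorers. One has every AUC equal to $v$. The other has inter-group AUC $v'$, slightly above $v$, and intra-group AUC $v'^2$. The reduced objective selects the second.

**Remark 2.** There is no such guarantee in the other direction. If $S_z^\pm=z\pm1/4$, every intra-group AUC is $1$, while half of the inter-group AUCs are $0$.

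**Remark 3.** The hiring example $(0.8,0.6)$ of Yang et al. is attainable for every $k$, and it is close to the limit. At $\kappa_2=0.6$, the largest $\kappa_1$ is about $0.874$ with two groups. The largest value attainable for every $k$ is exactly $0.84$.

## Extremal Examples

**Example 1: nested groups.** Give group $z$ two short intervals of scores, one around $z$ and one around $-z$. Its positives use the upper interval with probability $\kappa_2$, and its negatives use the lower interval with probability $\kappa_2$. Within either interval, let a positive beat a negative with probability $s\in[0,1]$.

A comparison between two different groups is decided by the example from the outer group. Hence every inter-group AUC is $\kappa_2$, while

$$\mathrm{AUC}_{z,z}=\kappa_2^2+2s\,\kappa_2(1-\kappa_2).$$

**Example 2: finitely many groups.** With finitely many groups, the inner ones can give up probability mass to help the outer ones.

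**Proposition 1.** If $q\in(0,1)$, $r>0$ and $q(1+r+\dots+r^k)\le1$, there is a $(q(1+r),q)$-system of size $k$.

*Proof.* Put $m_z=q(1+r+\dots+r^z)$, so that $m_z=q+rm_{z-1}$. Put $a_z=q/m_{z-1}\le1$, and let

$$X_z=\begin{cases}z+\frac12&\text{with probability }a_z,\\-z+\frac12&\text{with probability }1-a_z,\end{cases}\qquad Y_z=\begin{cases}k+1&\text{with probability }1-m_z,\\z&\text{with probability }m_z-q,\\-z&\text{with probability }q.\end{cases}$$

Then $A_{zz}=q+a_z(m_z-q)=q(1+r)$. For $w<z$, we have $A_{wz}=q$ and $A_{zw}=a_zm_w\le q$, with equality when $w=z-1$. ∎

**Example 3: calibrated scores.** This example uses sign perturbations indexed by a code, a standard device in nonparametric lower bounds (Tsybakov 2009).

**Proposition 2.** For $v\in(1/2,1)$ there are $\gamma>0$ and $n_0$ with the following property. For every $n\ge n_0$, there are at least $e^{n/8}$ calibrated groups of base rate $1/2$ whose inter-group AUCs are at least $v$ and whose intra-group AUCs equal $v-\gamma/(2n^2)$.

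*Proof.* For functions on $[0,1]$, define

$$B(f,g)=\iint_{s>t}s(1-t)f(s)g(t)\,ds\,dt.$$

A function $f\ge0$ with $\int sf=\int(1-s)f=1$ defines a calibrated, and hence proper, group with class densities $sf(s)$ and $(1-s)f(s)$. The AUCs among such groups are the values of $B$.

For $b\in[0,\frac12-\theta]$, let $f_b$ equal $1/\theta$ on $J=[\frac12+b,\frac12+b+\theta]$ and on its reflection about $\frac12$, and zero elsewhere. The value $B(f_b,f_b)$ is continuous in $b$ and runs from $\frac12+O(\theta)$ to $1-O(\theta)$. Fix $\theta$ small enough that its range contains $[v,(1+v)/2]$.

Divide $J$ into $n$ equal cells. Let $\phi_i$ be $1/\theta$ times the fourth Legendre polynomial rescaled to cell $i$, and zero elsewhere. Then $|\phi_i|\le1/\theta$, and $\phi_i$ is orthogonal to all cubics. Thus $f_\sigma=f_b+\sum_i\sigma_i\phi_i$ defines a group for each $\sigma\in\{\pm1\}^n$.

We have $B(\phi_i,f_b)=B(f_b,\phi_i)=0$, since each integrates $\phi_i$ against a cubic. Likewise $B(\phi_i,\phi_l)=0$ for $i\ne l$. With $\Phi_i(u)=\int_0^u\phi_i$,

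$$B(\phi_i,\phi_i)=\tfrac12\iint(\max(s,t)-st)\phi_i(s)\phi_i(t)\,ds\,dt=-\tfrac12\int\Phi_i^2=-\gamma n^{-3},$$

where $\gamma>0$ depends only on $\theta$. Therefore

$$B(f_\sigma,f_{\sigma'})=B(f_b,f_b)-\gamma n^{-3}\langle\sigma,\sigma'\rangle.$$

For large $n$, choose $b$ with $B(f_b,f_b)=v+\gamma/(2n^2)$. Greedily select sign vectors with pairwise inner products at most $n/2$. By Hoeffding's inequality, each selection excludes at most a fraction $e^{-n/8}$ of the cube, so at least $e^{n/8}$ vectors are selected. ∎

## Conclusion

An inter-group guarantee $v$ secures an intra-group guarantee of nearly $v^2$ for all but logarithmically many groups, and in general no more. With concave ROC curves it secures nearly $v$, but with many more possible exceptions. It never protects the single worst group of an arbitrary scorer. These bounds quantify the case for keeping both kinds of AUC in the minimax objective.

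Our constant $C_v$ comes from compactness and is not explicit. Estimating it, and finding $\psi_k(v)$ exactly for $k\ge3$, remain open.

## References

- Beutel, A., et al. 2019. Fairness in recommendation ranking through pairwise comparisons. *KDD*.
- Bogdanov, I. I. 2010. Nontransitive roulettes (in Russian). *Matematicheskoe Prosveshchenie* 14.
- Demler, O. V., and Demler, I. A. 2023. Non-transitivity of the win ratio and the area under the receiver operating characteristics curve (AUC). arXiv:2309.01791.
- Kallus, N., and Zhou, A. 2019. The fairness of risk scores beyond classification: bipartite ranking and the xAUC metric. *NeurIPS*.
- Komisarski, A. 2021. Nontransitive random variables and nontransitive dice. *American Mathematical Monthly* 128.
- Narasimhan, H., Cotter, A., Gupta, M., and Wang, S. 2020. Pairwise fairness for ranking and regression. *AAAI*.
- Steinhaus, H., and Trybuła, S. 1959. On a paradox in applied probabilities. *Bulletin de l'Académie Polonaise des Sciences* 7.
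- Székely, G. J., and Rizzo, M. L. 2013. Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference* 143.
- Trybuła, S. 1961. On the paradox of three random variables. *Zastosowania Matematyki* 5.
- Trybuła, S. 1965. On the paradox of $n$ random variables. *Zastosowania Matematyki* 8.
- Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.
- Usiskin, Z. 1964. Max-min probabilities in the voting paradox. *Annals of Mathematical Statistics* 35.
- van der Vaart, A. W., and Wellner, J. A. 1996. *Weak Convergence and Empirical Processes*. Springer.
- Vogel, R., Bellet, A., and Clémençon, S. 2021. Learning fair scoring functions: bipartite ranking under ROC-based fairness constraints. *AISTATS*.
- Yang, Z., Ko, Y. L., Varshney, K. R., and Ying, Y. 2023. Minimax AUC fairness: efficient algorithm with provable convergence. *AAAI*. arXiv:2208.10451.

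# Appendix

## A. Proof of the Square Law

Fix $q\in(0,1)$ and write $\rho=1-q$, so that $2q-q^2=1-\rho^2$. For a system, set

$$x_z(t)=\mathbb P[X_z>t],\qquad y_z(t)=\mathbb P[Y_z<t].$$

Then $A_{zw}=\int x_z\,dy_w$. The *curve* of group $z$ is

$$\Gamma_z=\{(x_z(t),y_z(t)):t\in[-\infty,\infty]\}.$$

It runs monotonically from $(1,0)$ to $(0,1)$ and is the group's ROC curve up to a symmetry of the square.

**Lemma A.1.** Suppose a $(1-\rho^2,q)$-system of size two has $\Gamma_1=\Gamma_2$. Then $A_{11}=A_{22}=1-\rho^2$, and the common curve contains $(q,q)$.

*Proof.* Write $A=A_{11}=A_{22}$. At each $t$, the groups occupy two points of the same curve. The set of $t$ where these points differ is a union of disjoint open intervals. On each interval $\omega$, one group stays behind the other, and both traverse the same arc. Hence

$$a_\omega=\mathbb P[X_z\in\omega],\qquad b_\omega=\mathbb P[Y_z\in\omega],\qquad R_\omega=\mathbb P[X_z>Y_z;\ X_z,Y_z\in\omega]$$

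do not depend on $z$. Also $R_\omega\le a_\omega b_\omega$. Let $R_z$ be the sum of $R_\omega$ over the intervals on which group $z$ is behind.

In $A-A_{21}=\int(x_1-x_2)\,dy_1$, the integrand is positive only where group 1 is behind. On such an interval $(l,h)$, it is at most $x_1(t)-x_1(h)$, whose integral is $R_\omega$. Thus

$$R_1\ge A-q\ge q\rho,$$

and the same bound holds for $R_2$.

Discard the intervals with $a_\omega b_\omega=0$. For each remaining pair with $\omega$ to the left of $\omega'$, put $u=a_{\omega'}b_\omega$ and $u'=a_\omega b_{\omega'}$. These are probabilities of disjoint parts of $\{X_1>Y_1\}$ and $\{X_1<Y_1\}$, respectively. Summing over pairs,

$$\sum u\le A-R_1-R_2\le2q-A\le q^2,\qquad\sum u'\le1-A\le\rho^2.$$

Since $uu'=(a_\omega b_\omega)(a_{\omega'}b_{\omega'})$, we obtain

$$q^2\rho^2\le R_1R_2\le\sum uu'\le\Big(\sum u\Big)\Big(\sum u'\Big)\le q^2\rho^2.$$

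Equality holds throughout, so $A=1-\rho^2$. All terms are positive, so there is exactly one pair, and it satisfies

$$a_\omega b_\omega=a_{\omega'}b_{\omega'}=q\rho,\qquad a_{\omega'}b_\omega=q^2,\qquad a_\omega b_{\omega'}=\rho^2.$$

These four numbers sum to one, so the two intervals carry all the mass. It follows that $a_{\omega'}=b_\omega=q$. At the right endpoint of $\omega$, the curve is at $(q,q)$. ∎

Call a group *$\delta$-good* if its curve comes within $\ell_\infty$-distance $\delta$ of $(q,q)$.

**Lemma A.2.** For every $\delta>0$ there is $K=K(q,\delta)$ such that, in every $(1-\rho^2,q)$-system, at most $K$ groups are not $\delta$-good.

*Proof.* Suppose not. The compact subsets of $[0,1]^2$ are totally bounded in Hausdorff distance. By pigeonhole, there is a sequence of $(1-\rho^2,q)$-systems of size two in which neither group is $\delta$-good and the distance between the two curves tends to zero.

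Reparametrize each system by $\sum_{z=1}^2(1-x_z(t)+y_z(t))\in[0,4]$. This preserves the curves and the integrals $A_{zw}$, and it makes the four monotone functions 1-Lipschitz. By Arzelà–Ascoli, a subsequence converges uniformly. The integrals also converge, because the total variations are bounded.

The limit is a $(1-\rho^2,q)$-system with a common curve at distance at least $\delta$ from $(q,q)$. This contradicts Lemma A.1. ∎

The next lemma supplies the exponential rate.

**Lemma A.3.** There is $\delta=\delta(q)>0$ with the following property. If $\xi>0$ and a $(1-\rho^2+\xi,q)$-system consists of $n$ groups, all $\delta$-good, then $\xi\le\rho^{\,n-1}$.

*Proof.* We may assume $n\ge2$. In this proof, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over systems, their sizes and their groups.

*Step 1: the shape of one group.* Choose $t_z$ with $(x_z(t_z),y_z(t_z))=(q,q)+o(1)$. By continuity, there are $l_z<t_z<h_z$ with

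$$\mathbb P[X_z<l_z]=\mathbb P[l_z<Y_z<t_z],\qquad\mathbb P[t_z<X_z<h_z]=\mathbb P[Y_z>h_z].$$

The event $X_z<Y_z$ has probability at most $\rho^2$. Its subevent $X_z<t_z<Y_z$ has probability $\rho^2+o(1)$. The squares of the two displayed values are probabilities of further disjoint subevents, so both values are $o(1)$. Up to $o(1)$, the curve is therefore at $(1,q)$, $(q,q)$ and $(q,1)$ at times $l_z$, $t_z$ and $h_z$.

Put $s=q\rho/8$. Choose $L_z\in(l_z,t_z)$ and $H_z\in(t_z,h_z)$ with $x_z(L_z)=y_z(H_z)=q+s$. Then

$$a_z:=x_z(H_z)=q+o(1),\qquad c_z:=y_z(L_z)=q+o(1).$$

Each of $X_z,Y_z$ falls in $I_z=(L_z,H_z)$ with probability $s+o(1)$, which lies in $[s/2,2s]$ for small $\delta$.

*Step 2: the groups are nested.* Number the groups so that $h_1\le\dots\le h_n$. Let $z\ge2$ and $w=z-1$.

Since $\mathbb P[X_z>h_z>Y_w]=q+o(1)$ and $A_{zw}\le q$, we have $\mathbb P[Y_w<X_z<h_z]=o(1)$. Considering $X_z\in I_z$ gives $y_w(L_z)=o(1)$. Hence $L_z<l_w$ and $x_w(L_z)=1-o(1)$.

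It follows that $\mathbb P[Y_z<L_z<X_w]=q+o(1)$. Since $A_{wz}\le q$, we have $\mathbb P[L_z<Y_z<X_w]=o(1)$. Considering $Y_z\in I_z$ gives $x_w(H_z)=o(1)$. Hence $H_z>h_w$ and $y_w(H_z)=1-o(1)$.

With $L_{n+1}=-\infty$ and $H_{n+1}=\infty$, define for every $z$

$$\alpha_z=x_z(L_{z+1}),\quad\sigma_z=y_z(L_{z+1}),\quad\tau_z=x_z(H_{z+1}),\quad\beta_z=y_z(H_{z+1}).$$

We have shown that

$$d_z:=(1-\alpha_z)+(1-\beta_z)=o(1),\qquad e_z:=\sigma_z+\tau_z=o(1).$$

*Step 3: inequalities for adjacent groups.* Again let $w=z-1$, and put

$$U=\mathbb P[X_z\in I_z,\ X_z>Y_w],\qquad V=\mathbb P[Y_z\in I_z,\ X_w>Y_z],$$

$$M=\mathbb P[L_z<Y_z<X_z<H_z].$$

The bounds on $A_{zw}$ and $A_{wz}$ give

$$a_z\beta_w+U\le q,\qquad c_z\alpha_w+V\le q.\tag{A.1}$$

Since $U\ge\sigma_ws/2$ and $V\ge\tau_ws/2$,

$$U+V\ge se_w/2.\tag{A.2}$$

If $X_z>Y_z$ and $X_w>Y_w$, then $X_z>Y_w$ or $X_w>Y_z$. By independence,

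$$MA_{ww}\le U\,\mathbb P[Y_z\in I_z]+V\,\mathbb P[X_z\in I_z].$$

Using $A_{ww}\ge q$, we get

$$M\le\tfrac{\rho}{4}(U+V).\tag{A.3}$$

Now split $\{X_z>Y_z\}$ into the part with $X_z>H_z$, the part with $Y_z<L_z$, and the remainder. The first part has probability at most $a_z\beta_z+\tau_z(1-\beta_z)$. The second has probability at most $c_z\alpha_z+\sigma_z(1-\alpha_z)$. Their intersection has probability $a_zc_z$, and the remainder has probability $M$. Thus

$$A_{zz}\le F(a_z,c_z)+e_zd_z+M,\qquad F(a,c):=a\beta_z+c\alpha_z-ac.\tag{A.4}$$

*Step 4: contraction.* Put $\bar a=q/\beta_w$ and $\bar c=q/\alpha_w$. By (A.1), $\bar a\ge a_z+U$ and $\bar c\ge c_z+V$. Between $(a_z,c_z)$ and $(\bar a,\bar c)$, both partial derivatives of $F$ are $\rho+o(1)\ge3\rho/4$. Therefore

$$F(a_z,c_z)\le F(\bar a,\bar c)-\tfrac{3\rho}4(U+V).$$

We also have $\bar a,\bar c\ge q$ and $\bar a+\bar c-2q\le qd_w/(1-d_w)$, so

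$$\begin{aligned}F(\bar a,\bar c)&=1-(1-\bar a)(1-\bar c)-\bar a(1-\beta_z)-\bar c(1-\alpha_z)\\&\le1-\rho^2+\frac{\rho qd_w}{1-d_w}-qd_z.\end{aligned}$$

Combining these bounds with (A.2)–(A.4) and $A_{zz}\ge1-\rho^2+\xi$ gives

$$\xi+(q-e_z)d_z\le\rho\Big(\frac{qd_w}{1-d_w}-\frac{se_w}{4}\Big).$$

Fix $\delta$ small enough for all the preceding estimates, and so that $e_z\le q/2$ and $d_z/(1-d_z)\le s/4$ for every $z$. The potential $D_z=(q-e_z)d_z$ then satisfies $qd_z/2\le D_z\le qd_z$ and

$$\xi+D_z\le\frac{\rho}{1-d_{z-1}}\,D_{z-1}\qquad(2\le z\le n).\tag{A.5}$$

Because $d_z\le q/32$, the factor in (A.5) is at most $1-q/2$. Summing the geometric series gives

$$\sum_zd_z\le\frac{4D_1}{q^2}\le\frac{4d_1}{q}\le\frac18.$$

Hence $\prod_z(1-d_z)\ge7/8$. Iterating (A.5) yields $\xi\le\frac87D_1\rho^{n-1}\le\rho^{n-1}$. ∎

**Theorem A.4 (Theorem 1 restated through (1)).** For $q\in(0,1)$ there is $C<\infty$, depending only on $q$, such that for all $k\ge2$,

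$$1-\rho^2+q^2\rho^{k+1}\le p_k(q)\le1-\rho^2+C\rho^k.$$

*Proof.* For the lower bound, take $r=\rho+q\rho^{k+1}\in(\rho,1)$. Then

$$q(1+r+\dots+r^k)=\frac{1-r^{k+1}}{1-\rho^{k+1}}\le1.$$

Proposition 1 applies, and $q(1+r)=1-\rho^2+q^2\rho^{k+1}$.

For the upper bound, take $\delta$ from Lemma A.3 and $K$ from Lemma A.2. A $(1-\rho^2+\xi,q)$-system of size $k$ with $\xi>0$ has at least $k-K$ groups that are $\delta$-good. Lemma A.3 gives $\xi\le\rho^{k-K-1}$, a bound that is trivial when $k\le K+1$. ∎

## B. Concave ROC Curves

We use the following consequence of Theorem 2.7.5 of van der Vaart and Wellner (1996). A family of nondecreasing functions $[0,1]\to[0,1]$ with pairwise $L^2$ distances at least $\epsilon$ has at most $\exp(C_0/\epsilon)$ members, where $C_0$ is absolute.

For a proper group, put $\mu_z=P_z+Q_z$, and let $\eta_z=dP_z/d\mu_z$ be nondecreasing. Define

$$G_z(u)=\mu_z\{\eta_z\le u\}\in[0,2],\qquad u\in[0,1].$$

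The next calculation is a form of the energy-distance identity (Székely and Rizzo 2013).

**Lemma B.1.** Any two proper groups satisfy

$$\mathrm{AUC}_{z,w}+\mathrm{AUC}_{w,z}-\mathrm{AUC}_{z,z}-\mathrm{AUC}_{w,w}\le\tfrac12\|G_z-G_w\|_2^2.$$

*Proof.* Each $\mu_z$ is atomless and has mass two, and $\int\eta_z\,d\mu_z=1$. Thus

$$\begin{aligned}\mathrm{AUC}_{z,w}+\mathrm{AUC}_{w,z}&=\iint\big(\eta_z(s)\mathbb I[s>t]+\eta_w(t)\mathbb I[s<t]\big)\,d\mu_z(s)\,d\mu_w(t)-1\\&\le\iint\max(\eta_z(s),\eta_w(t))\,d\mu_z(s)\,d\mu_w(t)-1\\&=3-\int_0^1G_zG_w.\end{aligned}$$

For $z=w$, monotonicity gives equality, so $2\,\mathrm{AUC}_{z,z}=3-\|G_z\|_2^2$. Subtracting proves the claim. ∎

*Proof of Theorem 2.* Suppose $k$ proper groups have inter-group AUCs at least $v$ and intra-group AUCs at most $v-\xi$, with $\xi>0$. By Lemma B.1, the functions $G_z/2$ are $\sqrt\xi$-separated. Hence $\log k\le C_0/\sqrt\xi$, which is the lower bound. The upper bound is Proposition 2 with $n=\max(n_0,\lceil8\log k\rceil)$. ∎

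## C. Few Groups and Exact Parity

**Lemma C.1.** For fixed $k\ge2$, we have $p_k(q)=(1+o(1))q^{1-1/k}$ as $q\to0$.

*Proof.* Choose $r$ with $q(1+r+\dots+r^k)=1$. Then $r\sim q^{-1/k}$, and Proposition 1 gives the lower bound.

For the upper bound, consider a $(p,q)$-system with $p\ge q^{1-1/k}$. Let $T_z$ have the law of $Y_z$ conditioned on $X_z>Y_z$. If consecutive labels in $z_1,\dots,z_m$ differ, then independent copies $T^{(i)}$ of $T_{z_i}$ satisfy

$$\mathbb P[T^{(1)}<\dots<T^{(m)}]\le q^{m-1}/p^m.\tag{C.1}$$

To see this, draw independent pairs $(X^{(i)},Y^{(i)})$ from these groups. If every $X^{(i)}>Y^{(i)}$ and the $Y^{(i)}$ increase, then $X^{(i+1)}>Y^{(i)}$ for all $i<m$. These are $m-1$ independent events, each of probability at most $q$. The conditioning event has probability at least $p^m$.

For $m=k+1$, the bound in (C.1) is at most $q^{1/k}$. Fix $z\ne w$. Draw two copies of each of $T_z,T_w$ and one copy for every other group. If $T_z<T_w$ and $T'_w<T'_z$, the sorted labels contain $z,w,z$ or $w,z,w$ as a subsequence. Adding the other groups gives an increasing sequence of length $k+1$ whose consecutive labels differ. A union bound yields

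$$\mathbb P[T_z<T_w]\,\mathbb P[T_w<T_z]=O_k(q^{1/k}).$$

Each pair therefore has an order of probability $1-o(1)$, and so does the whole tuple $(T_1,\dots,T_k)$. Applying (C.1) to that order gives $1-o(1)\le q^{k-1}/p^k$. ∎

The next proof uses the reduction to two-valued variables familiar from the literature on nontransitive cycles.

**Lemma C.2.** For $0<q<p\le1$, a $(p,q)$-system of size two exists if and only if $(p-q)^2\le q(1-p)$.

*Proof.* Sufficiency is Proposition 1 with $k=2$ and $r=p/q-1$. For necessity, put $e=1-p$. The claimed inequality is equivalent to

$$\frac q{1-e}+\frac e{1-q}\ge1.\tag{C.2}$$

Call $0=g_0,g_1,\dots,g_m=1$ a *chain* if its terms lie in $[0,1]$ and the products $g_i(1-g_{i-1})$ are bounded alternately by $e$ and $q$. A chain with $m\le4$ implies (C.2). Indeed, pad it with ones to $m=4$, and assume by symmetry that its first bound is $e$. The first two bounds give $g_2\le q/(1-e)$, and the last two give $1-g_2\le e/(1-q)$.

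Write $(W_1,W_2,W_3,W_4)=(Y_1,X_1,Y_2,X_2)$, with indices modulo four. Then $\mathbb P[W_{i+1}<W_i]\le\epsilon_i$, where the $\epsilon_i$ alternate between $e$ and $q$.

With its neighbors fixed, $W_i$ enters only through the mean of a bounded planar vector, whose coordinates give its two error probabilities. By Carathéodory's theorem, this mean lies in a triangle of attained values. Some point on an edge of that triangle is coordinatewise no larger. Replacing the variables in turn, we may assume that $W_i$ takes values $l_i\le h_i$ with probabilities $u_i$ and $1-u_i$, and shares no value with a neighbor.

If $h_i<l_{i+1}$ for some $i$, choose $t$ between them. The numbers $\mathbb P[W_{i+1}<t],\dots,\mathbb P[W_{i+4}<t]$ form a chain, and we are done.

Otherwise, $u_{i+1}(1-u_i)\le\epsilon_i$ for every $i$. Some $j$ has $l_{j+1}<l_j$, which gives $u_{j+1}\le\epsilon_j$. Some $i$ has $h_{i+1}<h_i$, which gives $1-u_i\le\epsilon_i$. If $i\ne j$, then $0,u_{j+1},\dots,u_i,1$ is a chain with $m\le4$.

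If $i=j$, write $\epsilon=\epsilon_j$, $\epsilon'=\epsilon_{j+1}$, $b=u_j$ and $c=1-u_{j+1}$. The event $W_{j+1}>W_j$ requires $W_j$ to be low and $W_{j+1}$ to be high, so $bc\ge1-\epsilon>\epsilon'$. The other three edges give

$$\epsilon\ge u_{j+3}(1-u_{j+2})\ge\Big(1-\frac{\epsilon'}b\Big)\Big(1-\frac{\epsilon'}c\Big)\ge(1-\epsilon')\Big(1-\frac{\epsilon'}{bc}\Big)\ge(1-\epsilon')\Big(1-\frac{\epsilon'}{1-\epsilon}\Big).$$

The third inequality uses $(1/b-1)(1/c-1)\ge0$. Rearranging gives (C.2). ∎

*Proof of Theorem 3.* By (1), the first statement is Lemma C.1. By Lemma C.2, $\psi_2(v)$ is the smaller root of $(v-\psi)^2=(1-v)\psi$. ∎

*Proof of Corollary 1.* An attainable pair gives a $(\kappa_1,\kappa_2)$-system. Exchanging the two classes gives a $(1-\kappa_1,1-\kappa_2)$-system. Letting $k\to\infty$ in Theorem A.4 yields

$$\kappa_2^2\le\kappa_1\le2\kappa_2-\kappa_2^2.$$

Example 1 attains this entire interval for every $k$.

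For two groups with $\kappa_1\ne\kappa_2$, apply Lemma C.2 to whichever of the two systems has $p>q$. This proves necessity. Sufficiency follows because the construction in Proposition 1 has $A_{11}=A_{22}=p$ and $A_{12}=A_{21}=q$ when $k=2$. The case $\kappa_1=\kappa_2$ is covered by Example 1. ∎
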